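# Ranked Recall: A Short Proof that Index Learning Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** An index ranks the categories of an instance by adding up weighted votes from its features. A theorem of Madani and Connor states that, under a constant bound on feature out-degree, it is NP-hard to find an index of maximum accuracy or of minimum harmonic rank. We give a shorter proof by reduction from vertex cover. The index built from a cover uses only the weights 1 and 3, and the converse rests on adding two inequalities. With ties broken by any fixed order on the categories, one argument handles both objectives and every out-degree bound, as well as the unconstrained problem. It needs two categories and at most four active Boolean features per instance. For out-degree 1, a variant works under every tie-breaking rule.

## 1. Introduction

A classifier with many categories can answer quickly if each feature votes for only a few of them. Madani and Connor [MC07] call such a table of votes an *index*, and give online algorithms for learning one. Their main theorem says that finding the best sparse index for a given sample is NP-hard. Its proof is a reduction from set cover, written for out-degree 1. Most of the work lies in transforming an arbitrary index, by changing weights and repeatedly rewiring features, until it encodes a cover.

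In this paper we read a cover directly from the mistakes of the index. There is one instance for each vertex and each edge of a graph. An edge instance is the sum of the instances of its endpoints, but has the opposite label. Since scores are additive, one of these three instances must be misclassified. This pattern is familiar from hardness proofs for halfspaces [HSV95]. Our addition is a second feature for each vertex, which keeps every mistake of the intended index at rank two, even at out-degree 1. That index is then optimal for both objectives and all out-degree bounds at once.

Section 2 gives the definitions and the theorem, and Section 3 gives the whole proof. Section 4 compares it with earlier arguments, and Section 5 concludes. The appendices, on which the proof does not depend, treat other tie-breaking rules and approximation.

## 2. The Index Learning Problem

The input is a finite sample $S$ of $N \ge 1$ instances. Each instance $x$ has a true category $c_x$ and a nonnegative value for each feature. For hardness it suffices to consider Boolean values, so we describe $x$ by its set of active features.

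### 2.1. Indices and Rankings

An *index* assigns a weight $w_{f,c} \ge 0$ to each feature $f$ and category $c$. Feature $f$ is *connected* to $c$ if $w_{f,c} > 0$, and its *out-degree* is its number of connections. The score of $c$ on $x$ is

$$s_c(x) = \sum_{f \in x} w_{f,c}.$$

(The feature ratings of [MC07] can be absorbed into the weights.) The categories with positive score are retrieved and listed by decreasing score.

The order of tied categories is not specified in [MC07]. We break ties by an arbitrary fixed order on the categories. Appendix A covers other choices.

### 2.2. Performance Criteria

Let $k_x$ be the position of $c_x$ in the list, with $k_x = \infty$ if $c_x$ is not retrieved. Call $x$ a *mistake* if $k_x > 1$. Accuracy, mean reciprocal rank and harmonic rank are

$$R_1 = \frac{|\{x \in S : k_x = 1\}|}{N}, \qquad MRR = \frac1N \sum_{x \in S} \frac{1}{k_x}, \qquad HR = \frac{1}{MRR}.$$

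Thus an index with $m$ mistakes has

$$R_1 = 1 - \frac{m}{N} \qquad \text{and} \qquad MRR \le 1 - \frac{m}{2N}, \tag{2.1}$$

with equality if every mistake has $k_x = 2$.

### 2.3. Computational Complexity

The following is Theorem 2.1 of [MC07], with the unconstrained case $d = \infty$ added.

**Theorem 2.1.** *Fix $d \in \{1, 2, \ldots\} \cup \{\infty\}$, and break ties by any fixed order on the categories. Over indices in which every feature has out-degree at most $d$, maximizing $R_1$ and minimizing $HR$ are both NP-hard. This holds even with two categories, Boolean features, and at most four active features per instance.*

The only outside fact we use is the NP-hardness of VERTEX COVER [Kar72]: given a graph $G$ and an integer $k$, decide whether some set of at most $k$ vertices meets every edge.

## 3. The Reduction

**Proof of Theorem 2.1.** Let $G = (V,E)$ be a graph whose smallest vertex cover has size $\tau$. Take two features $a_v, b_v$ for each vertex $v$, and form $N = |V| + |E|$ instances:

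$$
\begin{aligned}
x_v &= \{a_v, b_v\} && \text{in category 2, for each } v \in V,\\
x_{uv} &= \{a_u, b_u, a_v, b_v\} && \text{in category 1, for each } uv \in E.
\end{aligned}
$$

*Some index of out-degree at most 1 makes exactly $\tau$ mistakes, all at rank two.* Let $C$ be a smallest cover. Connect $a_v$ to category 1 with weight 3 for each $v \in C$, and connect every $b_v$ to category 2 with weight 1. The outcome is:

| Instance | True category | $s_1$ | $s_2$ | Rank of true category |
|---|---|---|---|---|
| $x_{uv}$ | 1 | 3 or 6 | 2 | 1 |
| $x_v$, $v \notin C$ | 2 | 0 | 1 | 1 |
| $x_v$, $v \in C$ | 2 | 3 | 1 | 2 |

*Every index makes at least $\tau$ mistakes.* For each edge $uv$, one of $x_u, x_v, x_{uv}$ is a mistake. Indeed, if $x_u$ and $x_v$ are both correct, then $s_2 \ge s_1$ on each, strictly if category 1 wins ties. Adding the two inequalities gives the same inequality on $x_{uv}$, so $x_{uv}$ is a mistake. Now choose $v$ for each mistake $x_v$, and either endpoint for each mistake $x_{uv}$. The chosen vertices meet every edge, so there are at least $\tau$ mistakes.

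By (2.1), for every $d$ the optimal values are therefore

$$\max R_1 = 1 - \frac{\tau}{N}, \qquad \min HR = \Big(1 - \frac{\tau}{2N}\Big)^{-1}.$$

The sample is built in polynomial time, and either value determines $\tau$. □

In decision form, for $0 \le k \le |V|$, the graph has a cover of size at most $k$ exactly when $R_1 \ge 1 - k/N$ is attainable, and exactly when $HR \le 2N/(2N-k)$ is attainable.

## 4. Related Work and Discussion

The relevant earlier work concerns category indices and the minimization of classification errors.

Madani, Greiner, Kempe and Salavatipour [MGKS07] introduced recall systems and proved hardness of learning unweighted indices. The weighted ranking problem and its hardness theorem are due to Madani and Connor [MC07]; see also the subsequent journal article [MCG09]. Their set cover argument is the only earlier proof of this theorem that we know. We keep its basic design, in which instances of one category demand a cover and instances of the other charge for its members.

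The simplification is mainly in the direction from indices to covers. The proof in [MC07, Appendix A] first lowers all weights into one category to a common value. It then repairs misclassified instances one at a time by redirecting a feature and choosing a new weight for it. It checks that no repair lowers the reward, and finally counts the reward of the repaired index. Section 3 needs no normalization, exchange step or iteration, and its lower bound never examines an individual weight. Also, the earlier argument uses the fact that a feature connects to only one category. Ours does not, so larger out-degrees require no further work.

Encoding a covering problem by oppositely labeled examples, and charging one cover element to each error, are old ideas for which we claim no credit. Reductions of this kind were given by Angluin and Laird [AL88] for conjunctions and by Höffgen, Simon and Van Horn [HSV95] for halfspaces. Amaldi and Kann [AK98] study the related approximation questions for linear systems. With two categories and $d \ge 2$, maximizing accuracy is essentially the problem of fitting a halfspace through the origin, so that case of Theorem 2.1 is close to classical.

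Those results count errors, whereas harmonic rank also depends on how bad each error is. With one feature per vertex, a vertex in the cover loses its whole reward when $d = 1$, since its true category is not retrieved. When $d \ge 2$ it need lose only half. A direct adaptation of the classical reduction therefore splits into cases, each with its own optimal index and lower bound. The features $b_v$ remove this split. They retrieve category 2 on every instance, so each mistake of our index has the least possible cost, and counting mistakes is enough.

## 5. Conclusions

The hardness of index learning follows from the additivity of scores and one explicit index. Under fixed-order tie-breaking, it persists when the out-degree constraint is removed, which answers a question in [MC07, Section 2.3]. Under the same convention, Appendix B shows that the loss is NP-hard to approximate within any constant factor. We do not address constant-factor approximation of the accuracy itself when there are many categories.

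## A. Other Ways of Breaking Ties

The index constructed in Section 3 has no ties, so only the bound on arbitrary indices depends on the convention.

**Ties resolved against the true category.** Correctness on $x_u$ and $x_v$ now gives $s_2 > s_1$ on both, and the proof goes through as written.

**Uniformly random ties.** With two categories, the expected reward on an instance is the average of its rewards under the two fixed orders. Hence every index has expected $R_1$ at most $1 - \tau/N$ and expected $MRR$ at most $1 - \tau/(2N)$. The optima of these expectations are thus the same as before.

**Any rule at all, for $d = 1$.** The case written out in [MC07] needs no convention, and our counting argument recovers this too. Use a single feature per vertex, with $x_v = \{f_v\}$ in category 2 and $x_{uv} = \{f_u, f_v\}$ in category 1. This is the sample of [MC07], specialized to graphs.

Given a smallest cover $C$, connect $f_v$ to category 1 with weight 2 if $v \in C$, and to category 2 with weight 1 otherwise. No ties occur, and exactly $\tau$ instances are mistakes.

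Conversely, take any index of out-degree at most 1. If $x_u$ and $x_v$ both retrieve category 2, then $x_{uv}$ cannot retrieve category 1. Choosing one vertex for each instance with $k_x = \infty$ therefore gives a cover, so there are at least $\tau$ such instances. Hence $\max R_1 = \max MRR = 1 - \tau/N$.

For $d \ge 2$, any two-category statement needs some restriction on ties. If ties always favored the true category, setting all weights to 1 would be optimal.

## B. Approximating the Loss

In HITTING SET, we are given a family $E$ of nonempty subsets of a finite set $V$, and seek a smallest subset of $V$ that meets them all. This is set cover with the roles of sets and elements exchanged. Approximating it within any constant factor is NP-hard [BGLR93]. As with halfspaces [HSV95, AK98], this gives hardness of approximating the loss, a question raised for indices in [MC07, Appendix A].

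**Theorem B.1.** *Fix $d \in \{1,2,\ldots\} \cup \{\infty\}$ and $\alpha \ge 1$, and break ties by a fixed order. Among indices of out-degree at most $d$, it is NP-hard to find one whose loss is at most $\alpha$ times the minimum, where the loss is either $1 - R_1$ or $HR - 1$. This holds with two categories and Boolean features, with no bound on the number of active features per instance.*

**Proof.** Let $\tau$ be the minimum size of a hitting set. Repeat Section 3, with the instance $x_e = \bigcup_{v \in e} x_v$ in category 1 for each $e \in E$, and with weight $|V|+1$ in place of 3. The index built from a smallest hitting set has $s_1(x_e) > |V| \ge s_2(x_e)$. It again makes exactly $\tau$ mistakes, all at rank two.

For an arbitrary index, if all $x_v$ with $v \in e$ are correct, then adding their inequalities shows that $x_e$ is a mistake. So from an index with $m$ mistakes we obtain, in polynomial time, a hitting set of size at most $m$. In particular $m \ge \tau$, and the minimum losses are $\tau/N$ and $\tau/(2N-\tau)$.

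By (2.1), an $\alpha$-approximate index satisfies, for the respective loss,

$$\frac{m}{N} \le \frac{\alpha\tau}{N} \qquad \text{or} \qquad \frac{m}{2N-m} \le \frac{\alpha\tau}{2N-\tau}.$$

Since $m \ge \tau$, either inequality gives $m \le \alpha\tau$. The hitting set obtained is thus an $\alpha$-approximation. □
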